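# Exact Solution and Sharp Asymptotics for the Late Arrivals Problem with Exponential Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the discrete-time single-server queue with unit service times in which customers are scheduled at unit intervals, balk with probability $1-\rho\in(0,1)$, and otherwise arrive after i.i.d. exponential delays of rate $\beta=-\log q$. Lancia, Guadagni, Ndreca and Scoppola proved that the stationary probability of $n$ queued and $l$ late customers is $O\big(\rho^{n+l}q^{\binom{n+l}{2}}\big)$, and left open the functional equation for its generating function. We solve that equation for all $\rho,q\in(0,1)$, by a super-exponentially convergent series with explicit determinantal terms. For fixed $q$ we then replace the upper bound by an asymptotic equivalent. Its relative error is exponentially small in $n+l$, uniformly over the quarter plane and over the load $\rho$. For fixed $\rho$ it follows that the earlier bound is attained in no direction, and that the queue length distribution carries a power-law correction with a log-periodic amplitude. For fixed $q$ and $\rho\to1$ we identify the stationary law up to a vanishing total variation error: the queue length is $\sqrt{2\beta^{-1}\log(1/(1-\rho))}$ plus fluctuations of order one.

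## 1 Introduction

Suppose that customer $i$ is expected at time $i$ and shows up at time
$$t_i=i+\xi_i,$$
where the delays $\xi_i$ are independent and exponential with rate $\beta$. Each customer independently balks with probability $1-\rho$. At every integer time a single server serves one waiting customer, if there is one. This is the $EDA/D/1$ queue of [9], a model for scheduled traffic such as aircraft approaching an airport. Throughout, $q=e^{-\beta}$, $p=1-q$ and $0<\rho,q<1$.

Arrival processes of this kind go back to Winsten [11], and Kendall [7] singled out the *late arrivals* problem for its difficulty. Guadagni, Ndreca and Scoppola [6] studied delays with compact support. More recent work on scheduled traffic treats Pareto delays [1], stability at critical load [2], and large deviations for many superposed streams on a finite horizon [3]. These papers do not determine the stationary law for exponential delays.

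The closest work is that of Lancia, Guadagni, Ndreca and Scoppola [9]. Let $P_{n,l}$ be the stationary probability that $n$ customers are in the queue and $l$ are late. They derived a functional equation for $P(z,y)=\sum P_{n,l}z^ny^l$, solved it on the line $z=1$, and deduced in their Theorem 9 that
$$P_{n,l}=O\Big(\rho^{n+l}q^{\binom{n+l}{2}}\Big).\tag{1.1}$$
They left the full solution open, pointing to an expansion in powers of $q$ as a possible approach. To our knowledge, (1.1) is still the best available estimate.

In Section 2 we solve the functional equation for all $\rho$ and $q$. The unknown boundary function turns out to be
$$P(0,y)=\sum_{m\ge0}\mu_m\,g_m(y),\qquad \mu_m=\frac{\rho^mq^{\binom{m+1}{2}}}{(q;q)_m},\tag{1.2}$$
where $(q;q)_m=\prod_{i=1}^m(1-q^i)$. Each $g_m$ is an explicit polynomial with coefficients rational in $\rho$ and $q$.

Section 3 contains our main result. For fixed $q$, $n\ge1$ and $a=n+l-1\to\infty$,
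$$P_{n,l}=\big(1+O(aq^a)\big)\,\mu_a\prod_{b\ge a}\frac{1-\rho}{1-\rho+\mu_b}\;\sum_{k\ge1}\rho^k\,[u^l]\Big\{(1-q^k+q^ku)^a\prod_{i=1}^k(1-q^i+q^iu)\Big\},\tag{1.3}$$
where $[u^l]$ extracts the coefficient of $u^l$. A simpler formula holds for $n=0$. The error term is uniform in $l$ and in $\rho\in(0,1)$.

In Section 4 we use (1.3) to find the exact decay of the queue length distribution and to measure how far (1.1) is from the truth. The uniformity in $\rho$ also yields the heavy-traffic law for fixed $q$.

Some of our tools are familiar from other problems. Moment transforms and $q$-series are standard for chains with binomial transitions [4]. Inverting a triangular system of moment identities through a family of polynomials is the Abel–Gontcharoff method, used for first-crossing problems by Picard and Lefèvre [10] and for parking functions by Kung and Yan [8]. The periodic function in Section 4 is a classical harmonic sum [5].

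## 2 Stationary distribution: solution of the functional equation

Let $n_t$ be the queue length and $l_t$ the number of late customers at time $t\in\mathbb N$. One step of the Markov chain $(n_t,l_t)$ of [9] consists of three moves:

1. one customer leaves the queue, unless it is empty;
2. with probability $\rho$, one customer is added to the late ones;
3. each late customer independently remains late with probability $q$, and otherwise joins the queue.

We use three facts from [9, Lemma 2, Theorems 3 and 5]. First, the chain is irreducible and ergodic; we write $(N,L)$ for a pair with the stationary law. Second,
$$zP(z,y)=(1-\rho+\rho y_1)\big[(z-1)P(0,y_1)+P(z,y_1)\big],\qquad y_k:=z+q^k(y-z).\tag{2.1}$$
Third, $P(1,y)=\sum_m\mu_m(y-1)^m$, that is, $\mathbb E\binom Lm=\mu_m$. Note that
$$(1-q^m)\mu_m=\rho q^m\mu_{m-1},\qquad \mu_m\le 1/(q;q)_\infty .\tag{2.2}$$

We sort the states by the number $W=L+\max(N-1,0)$ of customers left after the first move. Put $f_a=P_{0,a}$ and
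$$w_a(u)=\mathbb E[u^L;W=a]=f_au^a+\sum_{l=0}^aP_{a+1-l,l}\,u^l .\tag{2.3}$$
For a power series $\varphi$, let $\|\varphi\|$ be the sum of the moduli of its coefficients. Define
$$v_k=1-q^k+q^ku,\qquad T\varphi=\varphi(v_1),\qquad K\varphi=v_1\,\varphi(v_1).$$
The operators $T$ and $K$ preserve non-negativity of coefficients and do not increase $\|\cdot\|$. Since $v_j\circ v_k=v_{j+k}$,
$$K^k\varphi=v_1\cdots v_k\,\varphi(v_k).\tag{2.4}$$

**Lemma 1.** *For every $a\ge0$,*
$$w_a=f_au^a-f_{a+1}u^{a+1}+\rho Kw_a+(1-\rho)Tw_{a+1},\tag{2.5}$$
$$f_a=(1-\rho)\,\mathbb P(W=a).\tag{2.6}$$

*Proof.* Start from a state with $W=a$ and $L=l$. With probability $\rho$, the next state has coordinate sum $a+1$ and its number of late customers has generating function $Ku^l$. Otherwise the sum is $a$ and the generating function is $Tu^l$. By stationarity,
$$\mathbb E[u^L;N+L=a+1]=\rho Kw_a+(1-\rho)Tw_{a+1}.$$
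By (2.3) the left-hand side equals $w_a-f_au^a+f_{a+1}u^{a+1}$, which proves (2.5). The same argument gives $f_0=(1-\rho)w_0(1)$. Setting $u=1$ in (2.5) shows that $(1-\rho)w_a(1)-f_a$ does not depend on $a$, and (2.6) follows. ∎

Identity (2.6) is equivalent to [9, (3.11)]. Since $f_a\le\mathbb P(L\ge a)\le\mu_a$, it shows that $P(z,y)$ is entire.

Let $\langle\varphi\rangle_m$ denote the coefficient of $(u-1)^m$ in a polynomial $\varphi$, with $\langle\varphi\rangle_{-1}=0$. Then
$$\langle T\varphi\rangle_m=q^m\langle\varphi\rangle_m,\qquad\langle K\varphi\rangle_m=q^m\big(\langle\varphi\rangle_m+\langle\varphi\rangle_{m-1}\big).\tag{2.7}$$
Define
$$V_{a,m}=\mathbb E\Big[\tbinom Lm;W\ge a\Big]=\sum_{b\ge a}\langle w_b\rangle_m,\qquad V_{a,-1}=0 .$$
We apply $\langle\cdot\rangle_m$ to (2.5) and sum over all levels from $a$ upwards. The terms containing $f$ telescope, because $\sum_b\binom bmf_b\le\mu_m$. We obtain
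$$V_{a,m}=\binom amf_a+\rho q^m(V_{a,m}+V_{a,m-1})+(1-\rho)q^mV_{a+1,m}.\tag{2.8}$$
The key observation is that $W\ge L$, so part of this array is already known:
$$V_{a,m}=\mu_m\qquad\text{for }a\le m.\tag{2.9}$$

To solve (2.8), let $z_i=(1-\rho)q^i/(1-\rho q^i)\in(0,1]$. Let $h_k$ be the complete homogeneous symmetric polynomial of degree $k$, with $h_k=0$ for $k<0$. Set $\kappa_{-1}=0$ and
$$\kappa_m(b,a)=\sum_{j=0}^m\binom bj\frac{\rho^{m-j}\,q^{\binom{m+1}2-\binom{j+1}2}}{\prod_{i=j}^m(1-\rho q^i)}\;h_{b-a}(z_j,\dots,z_m).\tag{2.10}$$

**Lemma 2.** *For each $b\ge0$, the array $\kappa_m(b,a)$ satisfies (2.8) with $\delta_{a,b}$ in place of $f_a$. Moreover,*
$$V_{a,m}=\sum_{b\ge a}f_b\,\kappa_m(b,a).\tag{2.11}$$

*Proof.* Equation (2.8) can be written as
$$V_{a,m}-z_mV_{a+1,m}=R_{a,m},\qquad R_{a,m}=\frac{\binom amf_a+\rho q^mV_{a,m-1}}{1-\rho q^m}.$$
The difference $h_k(z_j,\dots,z_m)-z_mh_{k-1}(z_j,\dots,z_m)$ equals $h_k(z_j,\dots,z_{m-1})$ if $j<m$, and $\delta_{k,0}$ if $j=m$. Inserting this in (2.10) proves the first claim.

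Since $z_m\le1$ and $V_{a,m}\to0$ as $a\to\infty$, we have $V_{a,m}=\sum_{k\ge0}z_m^kR_{a+k,m}$. The analogous representation holds for $\kappa_m(b,a)$, which vanishes for $a>b$. Multiply the latter by $f_b$ and sum over $b$. All terms are non-negative, and (2.11) follows by induction on $m$. ∎

Put $A_{b,m}=\kappa_m(b,m)$. This is a lower triangular matrix with $A_{m,m}\ge1$. Define polynomials $g_m$ by $y^b=\sum_{m=0}^bA_{b,m}g_m(y)$ for all $b\ge 0$. By Cramer's rule,
$$g_m(y)=\frac1{A_{0,0}\cdots A_{m,m}}\det\begin{pmatrix}A_{0,0}&0&\cdots&0&1\\A_{1,0}&A_{1,1}&\cdots&0&y\\\vdots&\vdots&&\vdots&\vdots\\A_{m,0}&A_{m,1}&\cdots&A_{m,m-1}&y^m\end{pmatrix}.\tag{2.12}$$

**Theorem 3.** *Let $0<\rho,q<1$. Then $P(0,y)=\sum_{m\ge0}\mu_mg_m(y)$, and the series converges absolutely and locally uniformly on $\mathbb C$. For every $M\ge0$,*
$$\Big\|P(0,\cdot)-\sum_{m=0}^M\mu_mg_m\Big\|\le2\sum_{m>M}2^m\mu_m.\tag{2.13}$$
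*The entire function $P(z,y)$ is given for $|z|>1$ by*
$$P(z,y)=(z-1)\sum_{k\ge1}z^{-k}\prod_{j=1}^k(1-\rho+\rho y_j)\sum_{m\ge0}\mu_mg_m(y_k).\tag{2.14}$$
*The stationary probabilities are $P_{0,b}=f_b=\sum_{m\ge b}\mu_m[y^b]g_m$ and, for $n\ge1$ and $a=n+l-1$,*
$$P_{n,l}=-\delta_{n,1}f_a+\sum_{m=l}^a(-1)^{m-l}\binom ml\sum_{b\ge a}f_b\big[\kappa_m(b,a)-\kappa_m(b,a+1)\big].\tag{2.15}$$

*Proof.* By (2.9) and (2.11), $\sum_bf_bA_{b,m}=\mu_m$ for all $m$. Let $\tilde f_b$ be the coefficients of $\sum_{m\le M}\mu_mg_m$. The coefficient matrix of $g_0,\dots,g_M$ is the inverse of $(A_{b,m})_{b,m\le M}$. Hence $\sum_b\tilde f_bA_{b,m}=\mu_m$ for $m\le M$. Put
$$d_b=f_b-\tilde f_b,\qquad D_{a,m}=\sum_bd_b\,\kappa_m(b,a).$$
By Lemma 2, the array $D$ satisfies (2.8) with $d$ in place of $f$. Also $D_{m,m}=0$ for $m\le M$.

For $0\le a\le M+1$ define $\Delta_a(u)=\sum_{m<a}D_{a,m}(u-1)^m$. We claim that
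$$\Delta_a-d_au^a=\rho K\Delta_a+(1-\rho)T\Delta_{a+1},\qquad 0\le a\le M.$$
Both sides have degree at most $a$. Their coefficients $\langle\cdot\rangle_m$ agree for $m\le a$, by (2.7), (2.8) and $D_{a,a}=0$. This proves the claim.

Since $\Delta_a$ has degree less than $a$, the left-hand side has norm $\|\Delta_a\|+|d_a|$. Therefore
$$|d_a|\le(1-\rho)\big(\|\Delta_{a+1}\|-\|\Delta_a\|\big),\qquad\text{and so}\qquad\sum_{a\le M}|d_a|\le(1-\rho)\|\Delta_{M+1}\|.$$
As $\tilde f_b=0$ for $b>M$, we have $D_{M+1,m}=V_{M+1,m}$. Thus (2.9) gives
$$\Delta_{M+1}(u)=\mathbb E[u^L;W>M]-\sum_{m>M}\mu_m(u-1)^m .$$
Using (2.6) and $f_a\le\mu_a$, we conclude that
$$\sum_{a\ge0}|d_a|\le2\sum_{a>M}f_a+(1-\rho)\sum_{m>M}2^m\mu_m\le2\sum_{m>M}2^m\mu_m .$$
This is (2.13). It implies $\|\mu_mg_m\|\le4\sum_{k\ge m}2^k\mu_k$ for $m\ge1$. This bound decays super-exponentially and $g_m$ has degree $m$, so the series converges as stated.

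Next, iterate (2.1) $k$ times. The remainder is $z^{-k}P(z,y_k)\prod_{j\le k}(1-\rho+\rho y_j)$. It tends to zero for $|z|>1$, because $y_j\to z$ and $|1-\rho+\rho z|<|z|$. This proves (2.14).

Finally, $w_a=\sum_{m\le a}(V_{a,m}-V_{a+1,m})(u-1)^m$. Extracting the coefficient of $u^l$ and using (2.3) and (2.11) gives (2.15). ∎

*Remark 1.* The series begins
$$P(0,y)=(1-\rho)\Big[1+\frac{\rho q(1-\rho q)}{(1-q)(1-\rho+\rho q)}\,(y-1)+\cdots\Big].$$
The truncation bound (2.13) is explicit. Unlike the bound for the truncated balance equations in [9, Section 4], it involves no condition number.

## 3 Exact asymptotics of the joint distribution

In this section $q$ is fixed. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend on $q$ only. The same holds for the threshold in the words "for large $a$". Define
$$\Pi_a=\prod_{b\ge a}\frac{1-\rho}{1-\rho+\mu_b},\qquad S_a(u)=\sum_{k\ge1}\rho^kK^ku^a=\sum_{k\ge1}\rho^k\,v_1\cdots v_k\,v_k^a,\qquad S_{a,l}=[u^l]S_a .$$

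**Theorem 4.** *Fix $q\in(0,1)$. As $a\to\infty$, uniformly in $\rho\in(0,1)$ and $0\le l\le a$,*
$$\mathbb P(W<a)=\Pi_a\big(1+O(aq^a)\big),\tag{3.1}$$
$$P_{0,a}=\mu_a\Pi_a\big(1+O(aq^a)\big),\tag{3.2}$$
$$P_{a+1-l,\,l}=\mu_a\Pi_a\,S_{a,l}\big(1+O(aq^a)\big).\tag{3.3}$$

*Remark 2.* The $k$th term of $S_{a,l}$ is the probability of going from $(0,a)$ to $(a+1-l,l)$ in $k$ steps without any balking. So (3.3) says that, to leading order, a distant state is reached by piling up $a$ late customers and then letting them join the queue.

The proof rests on two lemmas. The first is a non-asymptotic two-sided bound.

**Lemma 5.** *For all $\rho,q\in(0,1)$ and $a\ge1$,*
$$\sum_{m=1}^a\binom am\frac1{\mu_m}\;\le\;\frac{\mathbb P(W<a)}{P_{0,a}}\;\le\;\sum_{m=1}^a\binom am\frac1{(1-q^m)\mu_m}.$$

*Proof.* Let $1\le m\le a$. On the event $\{W=a\}$ we have $\binom Lm\le\binom am$. By (2.6), there is therefore $\theta_m\in[0,1]$ with
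$$(1-\rho)(V_{a,m}-V_{a+1,m})=\theta_m\binom amf_a .$$
Use this to eliminate $V_{a+1,m}$ from (2.8), and divide by $(1-q^m)\mu_m$. By (2.2),
$$\frac{V_{a,m}}{\mu_m}-\frac{V_{a,m-1}}{\mu_{m-1}}=f_a\binom am\frac{1-\theta_mq^m}{(1-q^m)\mu_m}.$$
Sum over $m=1,\dots,a$. Since $V_{a,a}=\mu_a$ and $V_{a,0}=\mathbb P(W\ge a)$, the left-hand side adds up to $\mathbb P(W<a)$. The cases $\theta_m=1$ and $\theta_m=0$ give the two bounds. ∎

We write $\varphi\preceq\psi$ if every coefficient of $\varphi$ is at most the corresponding coefficient of $\psi$.

**Lemma 6.** *For $a\ge1$, $0\le l\le a$ and $k\ge0$,*
$$S_{a,l}\ge c\Big(\rho(pq)^a+\frac{\mu_a}{1-\rho}\Big),\tag{3.4}$$
$$S_{a+1,l}\le(a+1)S_{a,l},\tag{3.5}$$
$$\rho^kK^kT\big(u^{a+1}+S_{a+1}\big)\preceq\frac{S_a}{\rho p}.\tag{3.6}$$

*Proof.* The first term of $S_{a,l}$ is $\rho\binom{a+1}lq^lp^{a+1-l}\ge\rho(pq)^{a+1}$. For $k\ge a$, take the linear term from $v_1,\dots,v_l$ and the constant term from all other factors. This gives
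$$[u^l]K^ku^a\ge q^{\binom{l+1}2}(q;q)_\infty(1-q^a)^a\ge q^{\binom{a+1}2}(q;q)_\infty^2 .$$
Multiplying by $\rho^k$ and summing over $k\ge a$ yields $S_{a,l}\ge(q;q)_\infty^3\,\mu_a/(1-\rho)$. This proves (3.4).

For $j\le a$ and $k\ge1$,
$$[u^j]v_k^{a+1}=\frac{a+1}{a+1-j}(1-q^k)\,[u^j]v_k^a\le(a+1)[u^j]v_k^a,$$
which implies (3.5).

Finally, let $i\ge0$ and $r=k+i+1$. By (2.4),
$$K^kTK^iu^{a+1}=(v_1\cdots v_k)(v_{k+2}\cdots v_r)\,v_r^{a+1}.$$
This is $K^ru^a$ with the factor $v_{k+1}$ replaced by $v_r$. As $v_r\preceq v_{k+1}/p$, we get $K^kTK^iu^{a+1}\preceq K^ru^a/p$. Multiply by $\rho^{k+i}=\rho^{r-1}$ and sum over $i$ to obtain (3.6). ∎

*Proof of Theorem 4.* **Step 1: the boundary.** Let $r_a=\mu_a\mathbb P(W<a)/f_a$. The term $m=a$ of the lower bound in Lemma 5 gives $r_a\ge1$. The upper bound, with $i=a-m$, gives
$$r_a\le\frac1{1-q^a}+\frac1{(q;q)_\infty}\sum_{i=1}^{a-1}a^iq^{i(2a-i+1)/2}.$$
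The terms $i=1,2$ are $O(aq^a)$. Every other term is at most $(aq^{a/2})^i$, so together they contribute $O(a^3q^{3a/2})$. Hence $1\le r_a\le1+Caq^a$ for large $a$.

By (2.6),
$$\frac{\mathbb P(W<b+1)}{\mathbb P(W<b)}=1+\frac{\mu_b}{(1-\rho)r_b}.$$
This ratio lies between $r_b^{-1}\big(1+\frac{\mu_b}{1-\rho}\big)$ and $1+\frac{\mu_b}{1-\rho}$. Taking the product over $b\ge a$ proves (3.1). Then (3.2) follows from $f_a=\mu_a\mathbb P(W<a)/r_a$.

From (3.2) and (2.2) we also obtain, for large $a$,
$$f_{a+1}\le C\rho q^a\Big(1+\frac{\mu_a}{1-\rho}\Big)f_a,\qquad(1-\rho)f_{a+1}\le C\rho q^af_a .\tag{3.7}$$

**Step 2: a recursive inequality.** Define
$$\varepsilon_a=\max_{0\le l\le a}\Big|\frac{P_{a+1-l,l}}{f_aS_{a,l}}-1\Big|,\qquad e_a=(1-\rho)Tw_{a+1}-f_{a+1}u^{a+1}.$$
Equation (2.5) reads $w_a=f_au^a+e_a+\rho Kw_a$. The operator $\rho K$ is a strict contraction, so we may iterate. In view of (2.3),
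$$P_{a+1-l,l}-f_aS_{a,l}=\sum_{k\ge0}\rho^k[u^l]K^ke_a,\qquad0\le l\le a.\tag{3.8}$$
Choose a positive integer $\lambda=\lambda(q)$ with $2q^\lambda\le pq$. For large $a$, we bound the right-hand side of (3.8) in three parts.

*(i) The positive part of $e_a$, for $k<\lambda a$.* By definition of $\varepsilon_{a+1}$,
$$w_{a+1}\preceq(1+\varepsilon_{a+1})f_{a+1}\big(u^{a+1}+S_{a+1}\big).$$
So (3.6) and (3.7) give
$$(1-\rho)\sum_{k<\lambda a}\rho^k[u^l]K^kTw_{a+1}\le\lambda a\,(1+\varepsilon_{a+1})\frac{(1-\rho)f_{a+1}}{\rho p}\,S_{a,l}\le Caq^a(1+\varepsilon_{a+1})f_aS_{a,l}.$$

*(ii) The negative part of $e_a$, for $k<\lambda a$.* Let $X=\sum_{k<\lambda a}\rho^k[u^l]K^ku^{a+1}$. Clearly $X\le\lambda a$. The term $k=0$ vanishes, so (3.5) also gives $X\le(a+1)S_{a,l}$. By (3.7) and (3.4),
$$f_{a+1}X\le Cq^af_a\Big((a+1)S_{a,l}+\lambda a\,\frac{\mu_a}{1-\rho}\Big)\le Caq^af_aS_{a,l}.$$

*(iii) The terms with $k\ge\lambda a$.* By (2.6), $e_a=f_{a+1}(\varphi-u^{a+1})$, where $\varphi$ is a probability generating function of degree at most $a+1$. Both $\varphi(v_k)$ and $v_k^{a+1}$ are probability generating functions with constant term at least $1-(a+1)q^k$. Hence (2.4) gives $\|K^ke_a\|\le2(a+1)q^kf_{a+1}$. Since $(a+1)q^{\lambda a}\le(pq)^a$, estimates (3.7) and (3.4) yield
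$$\sum_{k\ge\lambda a}\rho^k\|K^ke_a\|\le C\rho(pq)^af_{a+1}\le Cq^af_a\Big(\rho(pq)^a+\frac{\mu_a}{1-\rho}\Big)\le Cq^af_aS_{a,l}.$$

Adding the three bounds, we get
$$\varepsilon_a\le\tau_a(1+\varepsilon_{a+1}),\qquad\tau_a=Caq^a .\tag{3.9}$$

**Step 3: iteration.** Take $a$ so large that $\tau_b\le1/2$ for all $b\ge a$. Iterating (3.9) gives
$$\varepsilon_a\le2\tau_a+\tau_a\tau_{a+1}\cdots\tau_b\,\varepsilon_{b+1}\qquad\text{for all }b\ge a.$$
We have $P_{b+1-l,l}\le\mathbb P(W=b)=f_b/(1-\rho)$, so (3.4) implies
$$\varepsilon_b\le1+\frac{C}{\rho(1-\rho)(pq)^b}.$$
For each given $\rho$ this grows only exponentially in $b$, whereas $\tau_a\cdots\tau_b$ decays super-exponentially. Letting $b\to\infty$ gives $\varepsilon_a\le2\tau_a$, a bound that does not depend on $\rho$. Thus
$$P_{a+1-l,l}=f_aS_{a,l}\big(1+O(aq^a)\big),\tag{3.10}$$
and (3.3) follows from (3.2). ∎

## 4 The marginal distribution of the queue length and the shape of the tail

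We first keep both $\rho$ and $q$ fixed. Until the end of the proof of Corollary 8, constants may depend on both. Write
$$B_s=\rho^sq^{\binom s2},\qquad\gamma=\frac{\log\rho}{\log q}>0,$$
so that (1.1) reads $P_{n,l}=O(B_{n+l})$. Since $\Pi_a=1+O(\mu_a)$, Theorem 4 gives, for $s=n+l$ and $n\ge1$,
$$P_{n,l}=\frac{B_s\,S_{s-1,l}}{\rho\,(q;q)_\infty}\big(1+O(sq^s)\big),\qquad P_{0,s}=\frac{q^sB_s}{(q;q)_\infty}\big(1+O(sq^s)\big).\tag{4.1}$$

**Theorem 7.** *Fix $\rho,q\in(0,1)$. As $n\to\infty$,*
$$\mathbb P(N=n)=\rho^{n-1}q^{\binom n2}\,n^{-\gamma}\,\Psi\Big(\frac{\log n}\beta\Big)\big(1+O(1/n)\big),$$
*and the same estimate holds for $P_{n,0}$. Here*
$$\Psi(t)=\sum_{k\in\mathbb Z}q^{\gamma(k-t)}e^{-q^{k-t}}=\frac1\beta\sum_{j\in\mathbb Z}\Gamma\Big(\gamma+\frac{2\pi ij}\beta\Big)e^{-2\pi ijt}$$
*is positive, continuous, $1$-periodic and non-constant.*

*Proof.* Since $\rho=q^\gamma$,
$$S_{n-1,0}=\sum_{k\ge1}q^{\gamma k}(q;q)_{k-1}(1-q^k)^n.$$
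We use three elementary facts:

- $(q;q)_{k-1}=(q;q)_\infty(1+O(q^k))$;
- $0\le e^{-nx}-(1-x)^n\le nx^2e^{-nx}$ for $0\le x\le1$;
- for each $\nu>0$, the sum $\sum_{k\in\mathbb Z}(nq^k)^\nu e^{-nq^k}$ is continuous and periodic in $\log n$, hence bounded.

They give
$$\frac{S_{n-1,0}}{(q;q)_\infty}=\sum_{k\ge1}q^{\gamma k}e^{-nq^k}\big(1+O(q^k+nq^{2k})\big)=\sum_{k\ge1}q^{\gamma k}e^{-nq^k}+O(n^{-\gamma-1}).$$
Extending the last sum to $k\le0$ changes it by $O(e^{-n})$ and turns it into $n^{-\gamma}\Psi(\beta^{-1}\log n)$. With (4.1), this proves the estimate for $P_{n,0}$. The remaining mass is negligible, because
$$\sum_{l\ge1}P_{n,l}\le\mathbb P(W\ge n)=O(\mu_n)=O(q^nB_n).$$

Finally, the substitution $x=e^{\beta t}$ gives
$$\int_0^1\Psi(t)e^{2\pi ijt}\,dt=\int_{\mathbb R}e^{\beta\gamma t-e^{\beta t}}e^{2\pi ijt}\,dt=\frac1\beta\,\Gamma\Big(\gamma+\frac{2\pi ij}\beta\Big).$$
These coefficients are summable, and none of them vanishes. So the Fourier series is valid and $\Psi$ is not constant. ∎

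We can now compare (1.1) with the true order of $P_{n,l}$. For $x\in[0,1]$ let
$$H(x,\theta)=x\log\frac x\theta+(1-x)\log\frac{1-x}{1-\theta},\qquad I(x)=\inf_{k\ge1}H(x,q^k).$$
On a compact subset of $(0,1]$ only finitely many $k$ matter. Hence $I$ is continuous on $(0,1]$, and its zeros in $[0,1]$ are exactly $0,q,q^2,\dots$

**Corollary 8.** *Fix $\rho,q\in(0,1)$ and let $s=n+l\to\infty$.*

*(a) If $l/s\to x\in[0,1]$, then $s^{-1}\log(P_{n,l}/B_s)\to-I(x)$.*

*(b) With $\sigma=\min(\gamma,1/2)$, the ratio $\max_{n+l=s}P_{n,l}\big/(s^{-\sigma}B_s)$ stays between two positive constants.*

Thus (1.1) is too large by an exponential factor, except in the directions $l/s\to0,q,q^2,\dots$ In those directions it is still too large by at least a power of $s$. The exponent in (b) changes form at $\rho^2=q$.

*Proof.* The states with $n=0$ are covered by (4.1), since $I(1)=\beta$. For $n\ge1$ it suffices to estimate $S_{a,l}$ with $a=s-1$. We have
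$$S_{a,l}=\sum_{k\ge1}\rho^k\,\mathbb P(X_k+Z_k=l),$$
where $X_k$ is binomial with parameters $a$ and $q^k$, and $Z_k$ is independent of it with generating function $v_1\cdots v_k$. A union bound gives the second of the inequalities
$$\mathbb P(Z_k=0)\ge(q;q)_\infty,\qquad\mathbb P(Z_k\ge i)\le\sum_{1\le k_1<\dots<k_i}q^{k_1+\dots+k_i}=\frac{q^{\binom{i+1}2}}{(q;q)_i}.\tag{4.2}$$

(a) For each fixed $k$ we have $S_{a,l}\ge\rho^k(q;q)_\infty\mathbb P(X_k=l)$. Stirling's formula then gives $\liminf a^{-1}\log S_{a,l}\ge-I(x)$.

If $x=0$, the matching upper bound follows from $S_{a,l}\le\rho/(1-\rho)$. If $x>0$, use the bound $\mathbb P(X_k=j)\le e^{-aH(j/a,\,q^k)}$ together with (4.2):
$$S_{a,l}\le\frac\rho{1-\rho}\Big(\max_{l-a^{2/3}\le j\le l}e^{-aI(j/a)}+Cq^{a^{4/3}/2}\Big).$$
The continuity of $I$ completes the proof of (a).

(b) The state $(s,0)$ gives the lower bound $cs^{-\gamma}B_s$, by Theorem 7. The term $k=1$ at $l=\lfloor qs\rfloor$ gives the lower bound $cs^{-1/2}B_s$.

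For the upper bound, (4.2) and $\rho\le q^\sigma$ imply
$$S_{a,l}\le C\max_{0\le j\le a}\sum_{k\ge1}\psi_j(k),\qquad\psi_j(t)=\binom ajq^{t(j+\sigma)}(1-q^t)^{a-j}.$$
The function $\psi_j$ is log-concave, so the sum is at most $2\sup_{t\ge1}\psi_j(t)+\int_0^\infty\psi_j(t)\,dt$. For $\theta\le q$, every binomial probability with parameters $a$ and $\theta$ is at most $C\min\{1,(a\theta)^{-1/2}\}\le C(a\theta)^{-\sigma}$. Hence the supremum is $O(a^{-\sigma})$. The integral is a beta integral:
$$\int_0^\infty\psi_j(t)\,dt=\frac1\beta\,\frac{\Gamma(j+\sigma)}{j!}\,\frac{a!}{\Gamma(a+1+\sigma)}\le\frac{\Gamma(\sigma)}\beta\,\frac{a!}{\Gamma(a+1+\sigma)}=O(a^{-\sigma}).\qquad∎$$

Our last result uses the uniformity of Theorem 4 in $\rho$. Constants again depend on $q$ only.

**Theorem 9.** *Fix $q\in(0,1)$, let $\rho\to1$, and put*
$$a=\Big\lfloor\sqrt{\tfrac2\beta\log\tfrac1{1-\rho}}\Big\rfloor .$$
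*Let $\eta$ be a Bernoulli variable with mean $\mu_a/(1-\rho+\mu_a)$. Let $Z$ be independent of $\eta$, with generating function $\omega(u)=\prod_{k\ge1}(1-q^k+q^ku)$. Then the total variation distance between the laws of $(N,L)$ and $(a+\eta-Z,\,Z)$ is $O(q^{a/2})$.*

*Proof.* By the choice of $a$, we have $q^{(a+1)^2/2}<1-\rho\le q^{a^2/2}$. In particular $\rho^a\to1$, and
$$\sum_{b>a}\frac{\mu_b}{1-\rho}=O(q^{a/2}),\qquad\frac{\mu_{a-1}}{1-\rho}\ge\rho^{a-1}q^{-a/2}.$$
It follows that
$$\Pi_{a+1}=1-O(q^{a/2}),\qquad\Pi_a=\mathbb P(\eta=0)+O(q^{a/2}),\qquad\Pi_{a-1}=O(q^{a/2}).$$
By (3.1), the law of $W$ is within $O(q^{a/2})$ of the law of $a-1+\eta$.

Let $b\in\{a-1,a\}$. By (3.10) and (2.6), for $0\le l\le b$,
$$P_{b+1-l,l}=\mathbb P(W=b)\,(1-\rho)S_{b,l}\big(1+O(aq^a)\big).$$
The probability generating functions $v_k^b$ and $\prod_{i>k}v_i$ both have constant term $1-O(aq^k)$. Hence $\|K^ku^b-\omega\|=O(aq^k)$. Summing with the weights $(1-\rho)\rho^k$ gives
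$$\|(1-\rho)S_b-\omega\|=O\big(a(1-\rho)\big).$$
It remains to note that $\mathbb P(N=0)=1-\rho$ by (2.6), and that $\mathbb P(Z>b)=O\big(q^{\binom{b+2}2}\big)$ as in (4.2). Both are $O(q^{a/2})$. ∎

*Remark 3.* With Poisson arrivals, both the size and the spread of the stationary queue are of order $(1-\rho)^{-1}$. With exponentially delayed arrivals and fixed $\beta$, the size is of order $\sqrt{\log(1/(1-\rho))}$ and the spread stays bounded.

## 5 Conclusions

The binomial moments of the number of late customers, found in [9], determine the whole stationary law of the $EDA/D/1$ queue through a triangular linear system. Inverting that system solves the functional equation for all $\rho,q\in(0,1)$. For fixed $q$, the same recursion turns the bound (1.1) into an asymptotic equivalent that is uniform in the direction and in the load.

The solution is a convergent series of determinants, and we do not claim a product formula. The constants in Sections 3 and 4 depend on $q$, so the regime $q\to1$ is covered only by the non-asymptotic Theorem 3 and Lemma 5. The method relies on the lack of memory of the delays, and the late arrivals problem for other delay laws is not addressed here.
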